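# Hypergraph Sketching below the Fourier Sparsity: Golden-Ratio Bounds for Non-Adaptive Cut Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be the cut function of an unknown weighted hypergraph with $n$ nodes and edge set $E$. We wish to learn $f$ exactly from cut queries fixed in advance. Sketching schemes based on sparse polynomials pay for every Fourier coefficient of $f$, which amounts to about $\sum_{e\in E}2^{|e|}$ queries. We determine how far the base $2$ in this sum can be lowered. The answer is the golden ratio $\varphi\approx1.618$.

Given a bound $\sum_{e\in E}\varphi^{|e|}\le T$, a single set of $O(T\log^3T\log(nT))$ biased random cuts determines $f$ for all such hypergraphs with real weights. Conversely, for $n\ge\log_\varphi T$, every non-adaptive scheme needs $\Omega(T/\sqrt{\log T})$ queries, even for unweighted hypergraphs, and no smaller base is possible. The upper bound uses exhaustive decoding. For non-negative weights we also give a scheme that runs in time polynomial in $n$, $T$ and the bit length of the weights, using $O(n^2T\log(nT))$ queries. For $r$ edges of size at most $d$, with $r\ge2^{d/3}$ and $n\ge r+d$, the query complexity lies between $r(3/2)^d$ and $r\varphi^d$, up to factors polynomial in $d$ and $\log n$.

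## 1 Introduction

Graph sketching is the problem of inferring a hidden graph or hypergraph from the values of a few cuts. The standard approach, due to Stobbe and Krause [2], treats the cut function as a sparse polynomial in the Fourier basis. Li and Ramchandran [1] combined this view with sparse-graph codes. For $r$ edges of size at most $d$, their non-adaptive scheme uses $O(ds(\log n+\log s))$ queries, where $s=O(r2^{d})$ is the Fourier sparsity.

This cost is nearly linear in $s$, so a better sparse Fourier transform cannot reduce it by much. However, a single edge of size $d$ creates $2^{d-1}$ Fourier coefficients while taking only $d\log n$ bits to describe. Is the exponential factor a property of the problem or of the basis? If it is a property of the problem, is $2$ the right base?

We show that an exponential factor is unavoidable for non-adaptive queries, but that the Fourier sparsity overstates it. When an edge $e$ is charged $c^{|e|}$ queries, the smallest feasible base is exactly $c=\varphi$. It is attained by unbalanced random cuts, which put each node on the first side with probability $1/\varphi$.

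### 1.1 Problem Setup

A cut is a vector $x\in\{0,1\}^n$. For $e\subseteq[n]$, let $x_e=\prod_{i\in e}x_i$ and $\bar x_e=\prod_{i\in e}(1-x_i)$. A hypergraph whose edges have size at least two and weights $w_e$ has the cut function

$$f(x)=\sum_{e\in E}w_e\,(1-x_e-\bar x_e).\tag{1}$$

Logarithms are binary unless marked otherwise. We fix

$$\varphi=\tfrac{1+\sqrt5}{2},\qquad p=1/\varphi=\varphi-1,\qquad q=1-p=p^2 .$$

**Definition 1** (Hypergraph Class). *The cost of a family of sets $M$ is $\tau(M)=\sum_{e\in M}\varphi^{|e|}$. For $n,d\ge2$ and $T\ge3$, the class $\mathcal H(n,d,T)$ consists of the real-weighted hypergraphs on $[n]$ with edges of size at most $d$ and $\tau(E)\le T$.*

We may always take $d\le\log_\varphi T$. Negative weights are allowed, so the class includes the difference between two snapshots of a changing hypergraph.

A *non-adaptive scheme* knows the parameters of the class, chooses all its cuts in advance, receives their exact values, and outputs $f$. We ask for $f$ because distinct hypergraphs can have the same cut function. Among hypergraphs whose edges all have even size, $f$ determines the edges and weights as well (see [5]).

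### 1.2 Our Approach and Contributions

The closest earlier results are the Fourier methods [1–4]. Amrollahi et al. [4] learn any $s$-sparse polynomial of degree $d$ with $O(sd\log n)$ non-adaptive queries, which gives $O(r2^dd\log n)$ cut queries. Recently, Chakrabarty and Liao [5] learned hypergraphs with even edge sizes using $O(\sum_e2^{|e|}\log n)$ adaptive cut queries.

Better bounds are known for the stronger *additive* queries, which return the weight inside a set of nodes. They assume constant rank [6], random supports [7], or adaptive queries and non-cancelling weights [8]. We know of no earlier non-adaptive cut-query bound with a base below $2$ for general hypergraphs.

**Theorem 1** (Biased Sketching). *There is an absolute constant $C$ with the following property. Draw*

$$m\ge C\,dT\log^2T\,\log(nT)$$

*cuts with independent $\mathrm{Bernoulli}(p)$ entries. With probability at least $1-1/(nT)$, any two hypergraphs in $\mathcal H(n,d,T)$ that agree on these cuts have the same cut function.*

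For $r$ edges of size at most $d$ we can take $T=r\varphi^d$. The bound of [4] is then multiplied by $(\varphi/2)^d\,\mathrm{poly}(d,\log n)$. This is an exponential saving once $d$ exceeds a constant multiple of $\log\log n$. We claim no improvement for constant $d$.

**Theorem 2** (Lower Bounds). *Consider randomized non-adaptive schemes that output $f$ with probability at least $2/3$ for each unweighted hypergraph in a class.*

*(a) For sufficiently large $T$ and $n\ge\log_\varphi T$, the class $\tau(E)\le T$ requires $\Omega(T/\sqrt{\log T})$ queries. If weights $\pm1$ are allowed, this also holds for adaptive schemes.*

*(b) For fixed $1\le c<\varphi$, no scheme handles all the classes $\sum_ec^{|e|}\le T$ with $T\cdot\mathrm{poly}(n,\log T)$ queries.*

*(c) For $d\ge4$, $r\ge2^{d/3}$ and $n\ge r+d$, the class with at most $r$ edges of size at most $d$ requires $\Omega\big(r(3/2)^d/(\sqrt d\log r)\big)$ queries.*

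Unlike the scheme of [1], Theorem 1 comes with no fast decoder. It recovers $f$ by trying every edge set and solving for the weights. The same base can be reached in polynomial time at the price of a polynomial factor in $n$.

**Theorem 3** (Efficient Sketching). *There is a non-adaptive scheme with $O(n^2T\log(nT))$ queries that has the following guarantee. For each hypergraph with non-negative rational weights and $\tau(E)\le T$, it outputs a hypergraph with the same cut function with probability at least $1-1/(nT)$. Its runtime is polynomial in $n$, $T$ and the bit length of the weights.*

The proofs rest on two results: a sharp uncertainty principle for the linearly dependent system $\{x_e,\bar x_e\}$ (Proposition 1), and a bound on the number of low-cost functions with small support (Proposition 2).

Several ingredients come from earlier work. Induction on one variable and the hard polynomial $x_A\bar x_B$ are standard in sparse interpolation [9]. Counting sparse functions by distance before taking a union bound is the strategy of Haviv and Regev [10] in the Fourier basis. Our updates of predictions are those of successive cancellation decoding [11]. Passing to a prime field to handle real weights follows Bshouty and Mazzawi [6]. All proofs are in the supplemental material.

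## 2 Sketching Framework

### 2.1 Main Idea: A Simple Example

The edge sets $\{123,\,12345\}$ and $\{1234,\,1235\}$ give the same value on every cut except $123\,|\,45$. More generally, take disjoint sets $A,B$ of sizes $a\ge2$ and $b\ge1$. For $v\in\{0,1\}$, let $H^v$ have the edges $A\cup B'$ with $B'\subseteq B$ and $|B'|\equiv v\pmod 2$. By (1), the two cut functions satisfy

$$f^1-f^0=x_A\bar x_B+\bar x_Ax_B.\tag{2}$$

Only a cut that separates $A$ from $B$ exactly can tell them apart.

A charge of $c^{|e|}$ per edge gives this pair a budget of $c^a(1+c)^b$ queries. A cut with bias $\pi$ satisfies $x_A\bar x_B=1$ with probability $\pi^a(1-\pi)^b$. The budget covers the reciprocal of this probability for all $a,b$ exactly when $c\pi\ge1$ and $(1+c)(1-\pi)\ge1$. The smallest solution is $c=\varphi$, with $\pi=p$.

It remains to show that no configuration is worse, including those in which terms $x_e$ cancel against terms $\bar x_e$.

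### 2.2 Splitting on One Node

We work over any field, with variables indexed by a finite set $V$. For a pair $M=(M^+,M^-)$ of families of subsets of $V$, define

$$\mathrm{Span}(M)=\mathrm{span}\big(\{x_e:e\in M^+\}\cup\{\bar x_e:e\in M^-\}\big).$$

Fix $i\in V$. For each sign $\sigma\in\{+,-\}$, let

$$N^\sigma=\{e\in M^\sigma:i\notin e\},\qquad K^\sigma=\{e\setminus\{i\}:i\in e\in M^\sigma\}.$$

Let $G\in\mathrm{Span}(M)$. Write $G_v$ for its restriction to $x_i=v$, and put $\partial G=G_1-G_0$. The functions $G_1$, $G_0$ and $\partial G$ lie, respectively, in the spans of

$$M_1=(N^+\cup K^+,N^-),\qquad M_0=(N^+,N^-\cup K^-),\qquad \partial M=(K^+,K^-).$$

We write $\partial_i$ when the variable needs to be named. For a vector $L=(L^+,L^-)\ge0$, define the *potential*

$$\Phi(M,L)=\tau(M^+)L^++\tau(M^-)L^-.$$

The derivative and either restriction together determine $G$. The next lemma says that some way of examining them does not increase the potential.

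**Lemma 1** (Splitting). *Let $L_0,L_1,Y,Z\in\mathbb R^2_{\ge0}$ satisfy $Z\le\min(L_0,L_1)$ and $Y+Z\le L_0+L_1$ coordinatewise. Put*

$$L^+=pL_1^++qL_0^+,\qquad L^-=qL_1^-+pL_0^-.$$

*For some $v\in\{0,1\}$, at least one of the following holds:*

- *(restriction first)* $\ \Phi(M_v,L_v)+\Phi(\partial M,L_{1-v})\le\Phi(M,L)$;
- *(derivative first)* $\ \Phi(\partial M,Y)+\Phi(M_v,Z)\le\Phi(M,L)$.

### 2.3 Sketching with Known Edges

Let $\mu^+$ and $\mu^-$ be the product measures in which each bit equals $1$ with probability $p$ and $q$, respectively. Write $\mu(S)=(\mu^+(S),\mu^-(S))$.

**Proposition 1** (Uncertainty Principle). *Over any field, for every pair $M$ and every $S\subseteq\{0,1\}^V$,*

$$\dim\{G\in\mathrm{Span}(M):\mathrm{supp}\,G\subseteq S\}\le\Phi(M,\mu(S)).$$

This plays the role that the Donoho–Stark inequality [12] plays in the Fourier basis. Equality holds when $M^+$ consists of the monomials of $x_A\bar x_B$, the family $M^-$ is empty, and $S=\mathrm{supp}(x_A\bar x_B)$.

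If the edges were known, this would already suffice. The functions that vanish on the queries made so far form a subspace. When its dimension is $k$, Proposition 1 shows that a new biased cut lowers the dimension with probability $\Omega(k/T)$.

## 3 Sketching with Unknown Edges

A plain union bound over edge sets would cost another factor of order $T$, which would erase the saving. Instead, we show that functions with small support are few.

**Proposition 2** (Counting). *Let $\mathbb F$ be a finite field and let $1/(2T)\le\varepsilon\le1$. Consider the functions $G:\{0,1\}^n\to\mathbb F$ such that*

- *$G\in\mathrm{Span}(M)$ for some pair $M$ with sets of size at most $d$ and $\tau(M^\pm)\le T$;*
- *$\mu^\pm(\mathrm{supp}\,G)\le\varepsilon$.*

*The logarithm of their number is $O\big(\varepsilon dT\log T\,\log(|\mathbb F|T)\,\log(n|\mathbb F|T)\big)$.*

The important feature is the factor $\varepsilon$. The proof of Proposition 1 cannot be reused directly, because the support is now unknown. We replace the support by a probabilistic prediction of each value $G(x)$, and replace its measure by the logarithmic loss of that prediction. These losses also satisfy the hypotheses of Lemma 1. Repeated splitting then gives a short description of $G$.

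## 4 Efficient Reconstruction for Non-Negative Weights

For Theorem 3 we release the nodes one at a time, as in Zippel's interpolation [13]. At each step we solve a non-negative feasibility problem, in the spirit of [14].

The difficulty is that the hypergraph found at the previous step need only be cut-equivalent to the true one. We must therefore control the edges of all cut-equivalent non-negative hypergraphs at once.

**Definition 2** (Anchored Pair). *A pair $U$ is anchored at a pair $M$ if $M^\pm\subseteq U^\pm$ and, for one choice of sign, there is a real identity*

$$\sum_{e\in U^+}g_ex_e=\pm\sum_{e\in U^-}h_e\bar x_e\tag{3}$$

*with $g_e>0$ on $U^+\setminus M^+$ and $h_e>0$ on $U^-\setminus M^-$.*

**Proposition 3.** *If $U$ is anchored at $M\ne(\emptyset,\emptyset)$, then over $\mathbb R$, for every $S\subseteq\{0,1\}^V$,*

$$\dim\{G\in\mathrm{Span}(U):\mathrm{supp}\,G\subseteq S\}\le(1+6|V|)\,\Phi(M,\mu(S)).$$

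Thus the additional edges cost only a factor $O(n)$, however many of them there are.

## 5 Conclusions

The Fourier sparsity is not the limit of hypergraph sketching. Among non-adaptive bounds of the form $\sum_ec^{|e|}$, up to logarithmic factors, the optimal base is $\varphi$.

Two questions remain open. For bounds of the coarser form $rc^d$, we have shown only that the optimal base lies in $[3/2,\varphi]$. We also do not know whether the query count of Theorem 1 can be attained with polynomial-time decoding.

---

# Supplemental Material

## A Proof of Theorem 1

We use Propositions 1 and 2, which are proved in Sections C and D. Put $T'=2T+1$ and $\Lambda=dT\log^2T\log(nT)$. Call an edge set *admissible* if its edges have size at most $d$ and its cost is at most $2T$.

By Chebyshev's bound, the product of the primes up to $y\ge2$ is $2^{\Omega(y)}$. Hence there is a constant $C_0$ such that no non-zero integer of absolute value at most $T^T$ is divisible by all primes $\ell\le C_0T\log T$.

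**Prime fields.** Fix such a prime $\ell$. Let $G\ne0$ be a function of the form (1) over $\mathbb F_\ell$ with an admissible edge set $E$. Then $G\in\mathrm{Span}(E\cup\{\emptyset\},E)$. Since $G(x)=G(\mathbf 1-x)$, its support has the same measure under $\mu^+$ and $\mu^-$. By Proposition 1, this measure is at least $1/(2T')$.

Group these functions by the power of two $\varepsilon\in[1/(2T'),1]$ for which the measure lies in $(\varepsilon/2,\varepsilon]$. By Proposition 2, applied with $T'$, a group has at most $e^{C_1\varepsilon\Lambda}$ members for an absolute constant $C_1$. Each member vanishes on all $m$ queries with probability at most $e^{-\varepsilon m/2}$.

There are $O(T\log^2T)$ pairs $(\ell,\varepsilon)$, and $\varepsilon\Lambda=\Omega(\log(nT))$. For large $C$, a union bound shows that with probability at least $1-1/(nT)$ no such $G$ vanishes on all queries. Assume that this event holds.

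**Real weights.** Let $E$ be the union of the edge sets of two hypergraphs in the class. It is admissible, and $|E|\le2T/\varphi^2\le T$. Let $X$ be the $0/1$ matrix with entries $1-x_e-\bar x_e$, with rows indexed by all cuts and columns by $E$. Let $X_Q$ consist of the queried rows.

Put $k=\mathrm{rank}_{\mathbb R}X$ and choose a non-zero $k\times k$ minor. Its absolute value is at most $k!\le T^T$, so one of our primes $\ell$ does not divide it. By the assumed event, $X$ and $X_Q$ have the same kernel over $\mathbb F_\ell$. Therefore

$$\mathrm{rank}_{\mathbb R}X_Q\ge\mathrm{rank}_{\mathbb F_\ell}X_Q=\mathrm{rank}_{\mathbb F_\ell}X\ge k.$$

So the real kernels also coincide. Applying this to the difference of the two weight vectors proves the theorem. ∎

## B Proof of Lemma 1

Fix a sign $\sigma$. Call the bit $1$ *likely* for $+$, and the bit $0$ likely for $-$. Let $\lambda$ be $L_v^\sigma$ at the likely bit $v$, and let $\nu$ be its value at the other bit. Put $\alpha=\tau(N^\sigma)$ and $\beta=\tau(K^\sigma)$. This sign contributes

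$$(\alpha+\varphi\beta)(p\lambda+q\nu)=p\alpha\lambda+q\alpha\nu+\beta\lambda+p\beta\nu\tag{4}$$

to $\Phi(M,L)$. Define $\Delta^\sigma=\alpha\lambda+(\beta-\alpha)\nu$.

Consider the contribution of $\sigma$ to the left side of the restriction-first inequality.

- If $v$ is likely, it is at most $(\alpha+\beta)\lambda+\beta\nu$, which equals (4) plus $q\Delta^\sigma$.
- If $v$ is unlikely, it is $\alpha\nu+\beta\lambda$, which equals (4) minus $p\Delta^\sigma$.

Suppose that $\max_\sigma\Delta^\sigma\ge0$. Choose $v$ to be unlikely for a maximizing sign, so that it is likely for the other sign. The total excess is at most $(q-p)\max_\sigma\Delta^\sigma\le0$, as required.

Otherwise both $\Delta^\sigma$ are negative, which forces $\beta<\alpha$ for both signs. Average the left side of the derivative-first inequality over $v\in\{0,1\}$. With $z=Z^\sigma$, the sign $\sigma$ contributes at most

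$$\beta(\lambda+\nu-z)+(\alpha+\beta/2)z.$$

Subtracting (4) and using $\lambda,\nu\ge z$ gives

$$(\alpha-\beta/2)z-p\alpha\lambda-q(\alpha-\beta)\nu\le(q-\tfrac12)\beta z\le0.$$

The inequality holds on average, so it holds for some $v$. ∎

## C Proof of Proposition 1

We use induction on $|V|$. If $V=\emptyset$, the dimension is at most one. It equals one only if $S$ and some $M^\sigma$ are non-empty, and then the potential is at least one.

Otherwise fix $i\in V$, and let $S_v$ be the slice of $S$ at $x_i=v$. Apply Lemma 1 with

$$L_v=\mu(S_v),\qquad Y=\mu(S_0\cup S_1),\qquad Z=\mu(S_0\cap S_1).$$

Then $L=\mu(S)$. Let $W$ be the space in the statement.

- **Restriction first.** The map $G\mapsto G_v$ sends $W$ to functions in $\mathrm{Span}(M_v)$ supported in $S_v$. On its kernel, $G\mapsto\partial G$ is injective, and its values are functions in $\mathrm{Span}(\partial M)$ supported in $S_{1-v}$.
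- **Derivative first.** The map $G\mapsto\partial G$ sends $W$ to functions in $\mathrm{Span}(\partial M)$ supported in $S_0\cup S_1$. On its kernel, $G\mapsto G_v$ is injective, and its values are functions in $\mathrm{Span}(M_v)$ supported in $S_0\cap S_1$.

In either case, rank–nullity and the induction hypothesis bound $\dim W$ by the corresponding left side in Lemma 1. ∎

## D Proof of Proposition 2

A *predictor* $P$ assigns to each sign $\sigma$ and each $x\in\{0,1\}^V$ a strictly positive distribution $P_x^\sigma$ on $\mathbb F$. The *loss* of $G$ under $P$ is the vector $L$ with

$$L^\sigma=\mathbb E_{x\sim\mu^\sigma}\log\frac1{P_x^\sigma(G(x))}.$$

We encode $G$ by a binary tree with a short record at each vertex. A vertex has a *state* $(V,G,P,M)$ with $G\in\mathrm{Span}(M)$, and its potential is $\Phi(M,L)$. Only the tree and the records belong to the encoding.

At the root, $P$ gives probability $1-\varepsilon/2$ to zero and spreads the rest evenly. This predictor does not depend on $G$. Each loss is at most $\varepsilon+\varepsilon\log(2|\mathbb F|/\varepsilon)$, so

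$$\Phi_{\rm root}=O\big(\varepsilon T\log(|\mathbb F|T)\big).\tag{5}$$

### D.1 Construction of the Tree

**Leaves.** A vertex is a leaf if $\Phi(\partial_iM,L)\le1/24$ for every $i\in V$. We record $G(\mathbf 0)$ and the vector $\widehat L$, where $\widehat L^\sigma$ is

$$\min\{1,\ \max\{3L^\sigma,\ 1/(32T)\}\}$$

rounded up to a power of two.

**Internal vertices.** Otherwise choose $i$ with $\Phi(\partial_iM,L)>1/24$. Let $P_v$ be the restriction of $P$ to $x_i=v$, and let $L_v$ be the loss of $G_v$ under $P_v$. The two children will carry $(G_v,M_v)$ and $(\partial G,\partial M)$. There are two ways to order them and give them predictors.

*Restriction first.* Predict $G_v$ by $P_v$. Once $G_v(x)$ is known, the possible values of $\partial G(x)$ are in bijection with those of $G_{1-v}(x)$. Predict $\partial G$ by transporting $P_{1-v}$ along this bijection. The two losses are $L_v$ and $L_{1-v}$.

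*Derivative first.* For each sign, which we omit from the notation, predict $\partial G$ by

$$D_x(\delta)=\sum_{t\in\mathbb F}P_{0,x}(t)\,P_{1,x}(t+\delta).$$

Call the resulting loss $Y$. Once $\partial G$ is known, three predictors for $G_0$ are available:

$$P_{0,x}(t),\qquad P_{1,x}(t+\partial G(x)),\qquad\frac{P_{0,x}(t)\,P_{1,x}(t+\partial G(x))}{D_x(\partial G(x))}.$$

Their losses are $L_0$, $L_1$ and $L_0+L_1-Y$. Choose the best one separately for each sign, and call the resulting loss $Z$. Shifting by $\partial G(x)$ gives a predictor for $G_1$ with the same loss.

The vectors $L_0,L_1,Y,Z$ satisfy the hypotheses of Lemma 1. We use the order and the bit $v$ that it provides. The potentials of the children then sum to at most that of their parent. We record $i$, $v$, the order and the predictor choices, using $O(\log n)$ bits.

Each step removes a variable, so the tree is finite. Neither cost $\tau(M^\sigma)$ increases from parent to child.

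### D.2 The Records Determine the Function

We show, from the leaves upward, that $V$, $P$ and the recorded subtree at a vertex determine its function.

Consider two leaf states $(V,G,P,M)$ and $(V,G',P,M')$ with the same record and with losses $L,L'$. Where $G(x)\ne G'(x)$, the two predicted probabilities sum to at most one, so their product is at most $1/4$. Hence $S=\mathrm{supp}(G-G')$ satisfies

$$\mu^\sigma(S)\le(L^\sigma+L'^\sigma)/2.$$

For each $i$, the support of $\partial_i(G-G')$ lies in $S_0\cup S_1$. Since $1/q<3$,

$$\mu^\sigma(S_0\cup S_1)\le\min\{1,\ \mu^\sigma(S)/q\}\le\widehat L^\sigma.$$

Moreover, $\widehat L^\sigma\le6L^\sigma+1/(16T)$, and so

$$\Phi(\partial_iM,\widehat L)\le\frac6{24}+\frac{2T}{16T}=\frac38.$$

The same bound holds for $M'$. Apply Proposition 1 to the componentwise union of $\partial_iM$ and $\partial_iM'$. The dimension bound is $3/4<1$, so $\partial_i(G-G')=0$. This holds for every $i$, and $G(\mathbf 0)=G'(\mathbf 0)$. Therefore $G=G'$.

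At an internal vertex, $P$ and the record determine the first child's predictor, and hence by induction its function. These in turn determine the second child's predictor and its function. Finally, $G_v$ and $\partial G$ determine $G$.

### D.3 Size of the Tree

The *level* of a vertex is the number of derivative steps on its path from the root. At level $j$, all sets in $M$ have size at most $d-j$. An internal vertex has a non-empty set, so its level is at most $d-1$.

Partition the tree into chains by following restriction children. Among the first vertices of the chains at one level, none is an ancestor of another. Their potentials therefore sum to at most $\Phi_{\rm root}$.

Consider a chain that starts with potential $\Phi_0$ and contains an internal vertex. At each of its internal vertices,

$$1/24<\Phi(\partial M,L)\le\Phi(M,L)\le\Phi_0.$$

It follows that $\tau(K^\sigma)>\tau(M^\sigma)/(24\Phi_0)$ for some sign $\sigma$. For this sign $\tau(M^\sigma)\ge1$, and

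$$\tau(M_v^\sigma)\le\tau(M^\sigma)-p\,\tau(K^\sigma)\le\Big(1-\frac1{40\Phi_0}\Big)\tau(M^\sigma).$$

Both costs start at most $T$ and never increase. The chain thus has at most $2(1+40\Phi_0\ln T)=O(\Phi_0\log T)$ internal vertices, where we used $\Phi_0>1/24$.

Summing over chains and levels gives $O(d\,\Phi_{\rm root}\log T)$ internal vertices, and there is one more leaf than there are internal vertices. Each vertex takes $O(\log(n|\mathbb F|T))$ bits to encode. Substituting (5) and using $\varepsilon T\ge1/2$ completes the proof. ∎

## E Proof of Theorem 2

Let $k=a+b$ with $a>b\ge1$. Choose $B\subset[k]$ uniformly among the sets of size $b$, and put $A=[k]\setminus B$. A query *detects* $B$ if its restriction to $[k]$ is the indicator of $A$ or of $B$. Since $a\ne b$, each query detects at most one choice of $B$. For $m$ queries chosen independently of $B$, the number $J$ of detecting queries satisfies

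$$\mathbb EJ\le m\Big/\binom kb.\tag{6}$$

**Part (a).** Take $b=\lfloor qk\rfloor$, and let the input be $H^0$ or $H^1$ from Section 2.1 with equal probability. If $J=0$, then by (2) the two inputs give the same answers, although their cut functions differ. The success probability is therefore at most $1/2+\Pr(J\ge1)/2$. By (6), we need $m\ge\binom kb/3$.

Both hypergraphs have cost at most

$$T_k=\varphi^a(1+\varphi)^b=p^{-a}q^{-b}.$$

Stirling's formula gives $\binom kb=\Theta(T_k/\sqrt k)$. Choose the largest $k$ with $T_k\le T$. Then $k\le\log_\varphi T\le n$, and $T_k\ge T/\varphi^2$ because $T_{k+1}/T_k\le\varphi^2$. This proves the non-adaptive bound.

For signed weights, compare the empty hypergraph with $H^1-H^0$. Apply the same argument to the queries that an adaptive scheme makes when every answer is zero.

**Part (b).** Use the same unweighted instances with $n=k$. They satisfy

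$$\sum_ec^{|e|}\le c^a(1+c)^b\le(c/\varphi)^aT_k,$$

yet they require $\Omega(T_k/\sqrt k)$ queries. The ratio is exponential in $n$, while $\log T_k=O(n)$.

**Part (c).** Take $k=d-1$, $b=\lfloor k/3\rfloor$ and $t=\lfloor r/2^b\rfloor\ge1$. Add nodes $z_1,\dots,z_t$ and draw independent uniform bits $v_1,\dots,v_t$. For each $j$, include the edges of $H^{v_j}$ with $z_j$ added to each. There are at most $r$ edges, each of size at most $d$.

By (2), flipping $v_j$ changes the cut function by

$$\pm\big(x_{z_j}x_A\bar x_B+(1-x_{z_j})\bar x_Ax_B\big).$$

For fixed $B$, the $2^t$ cut functions are therefore distinct. They agree on every non-detecting query and take at most $t+1$ values on each detecting query. Even when told $B$, the scheme succeeds with conditional probability at most $(t+1)^J2^{-t}$.

If $J<t/(2\log(t+1))$, this probability is at most $1/2$. (For $t=1$ the condition forces $J=0$.) So $J\ge t/(2\log(t+1))$ must hold with probability at least $1/3$, and (6) gives

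$$m\ge\binom kb\frac{t}{6\log(t+1)}.$$

Finally, $r/2^{b+1}\le t<r$, and Stirling's formula gives $\binom kb2^{-b}=\Theta((3/2)^k/\sqrt k)$. ∎

## F Proof of Proposition 3

Restricting (3) to $x_i=v$ shows that $U_v$ is anchored at $M_v$. Indeed, the coefficient of a set outside $M_v$ is a non-empty sum of coefficients of sets outside $M$, so it is positive. Differentiating (3) flips its sign and shows that $\partial U$ is anchored at $\partial M$.

Next consider a pair anchored at $(\emptyset,\emptyset)$, so that all coefficients in (3) are positive. If the sign is minus, both sums vanish identically and the pair is empty. If it is plus, a non-decreasing function equals a non-increasing one, so both are constant and only the empty set can occur. In both cases the span contains only constants.

Now repeat the induction of Section C for $\mathrm{Span}(U)$, applying Lemma 1 to $M$. The base case is unchanged. The children with non-empty anchors contribute at most $(1+6(|V|-1))\,\Phi(M,\mu(S))$ in total.

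A child with an empty anchor contributes at most one, and it contributes only if $S_0\cup S_1$ is the whole subcube. In that case $\mu^\pm(S)\ge q$, so $\Phi(M,\mu(S))\ge q$. Such children therefore add at most $2\le6\,\Phi(M,\mu(S))$. ∎

## G Proof of Theorem 3

For $0\le j\le n-1$, let $H_j$ be the hypergraph obtained by merging the nodes $j+1,\dots,n$ into one node $*$ and discarding singleton edges. Its cut function is determined, by symmetry, by

$$F_j(x_1,\dots,x_j)=f(x_1,\dots,x_j,1,\dots,1).$$

We have $F_0=0$, and $H_{n-1}$ is the original hypergraph.

**Queries.** Put $R=12n(T+1)$ and $m_0=\lceil R\ln(Rn^2T)\rceil$. For each $1\le j\le n-1$, draw $m_0$ independent points $y\in\{0,1\}^{j-1}$ from $\bar\mu=(\mu^++\mu^-)/2$, and query $F_j(y,0)$. The total is $O(n^2T\log(nT))$.

**Reconstruction.** Given $F_{j-1}$, find a non-negative hypergraph on $[j]\cup\{*\}$ such that:

1. merging $j$ into $*$ gives the cut function of $H_{j-1}$;
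2. its cut values match the $m_0$ answers for step $j$.

The true $H_j$ is a solution.

**Uniqueness.** Let $\mathcal U$ consist of $\emptyset$ and all $u\subseteq[j-1]$ such that $u\cup\{*\}$ has positive weight in some non-negative hypergraph cut-equivalent to $H_{j-1}$. Define $\mathcal M\subseteq\mathcal U$ in the same way using only $H_{j-1}$ itself. Then $\tau(\mathcal M)\le T+1$, and neither family depends on the queries.

By averaging, a single cut-equivalent hypergraph gives positive weight to all these edges. Let $g_u$ be its weight on $u\cup\{*\}$ minus the weight in $H_{j-1}$, with $g_\emptyset=0$. Differentiating the two equal cut functions in the variable $x_*$ gives

$$\sum_{u\in\mathcal U}g_ux_u=\sum_{u\in\mathcal U}g_u\bar x_u,$$

where $g_u>0$ outside $\mathcal M$. Thus $(\mathcal U,\mathcal U)$ is anchored at $(\mathcal M,\mathcal M)$.

Let a non-negative hypergraph with weights $\widehat w$ satisfy condition 1, and let $\widehat F$ be its cut function at $x_*=1$. Then

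$$\widehat F(y,0)-F_{j-1}(y)=\sum_{e\ni j}\widehat w_e\big(y_{e\cap[j-1]}-\mathbf 1[*\notin e]\,\bar y_{e\cap[j-1]}\big)\in\mathrm{Span}(\mathcal U,\mathcal U).$$

Let $W_t$ be the subspace of this span that vanishes on the first $t$ sample points. Let $S$ be the union of the supports of its members. Proposition 3 gives $\dim W_t\le R\,\bar\mu(S)$, and a sample in $S$ lowers the dimension by one. Hence

$$\mathbb E\dim W_{m_0}\le R(1-1/R)^{m_0}\le1/(n^2T).$$

When $W_{m_0}=\{0\}$, every solution has $\widehat F=F_j$. A union bound over $j$ gives the stated success probability.

**Runtime.** With $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$, the cut indicator of an edge $e$ is

$$1-2^{1-|e|}\sum_{I\subseteq e,\ |I|\text{ even}}\chi_I.$$

For non-negative weights, a non-empty set therefore has a non-zero Fourier coefficient exactly when it has even size and lies in an edge of positive weight. Since $2<\varphi^{3/2}$, the cut function of $H_{j-1}$ has at most $T^{3/2}$ such sets, each of size at most $\log_\varphi T$.

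Under condition 1, every edge of positive weight meets $[j-1]$ in one of these sets, or the empty set, together with at most one further node. This leaves $O(nT^{3/2})$ candidate edges, each with $O(T^{3/2})$ Fourier coefficients. Imposing condition 1 coefficient by coefficient gives a linear program of polynomial size.

Only the Fourier coefficients of its solution pass to the next step. On the success event these are the coefficients of the true $H_j$, so their bit lengths remain polynomial. ∎
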